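\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dmin}{\underline{d_0}}
\newcommand{\dmax}{\overline{d_0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Separation by the Spectral Embedding Norm:\\ A Proof by Change of Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small clusters attached to a large background can be missed by the leading eigenvectors of a graph Laplacian.
Cheng and Mishne showed that they can be detected by thresholding the {\it spectral embedding norm}, the sum of the squares of many eigenvectors at a node.
Their proof derives a differential equation for this quantity from a contour integral and then applies Gronwall's inequality.
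We give a short proof that expands each of two eigenbases in the other and applies the triangle inequality.
It is self-contained and gives the full theorem, for an arbitrary set of eigenvalue indices, under a weaker condition on the connection between clusters and background.
\end{abstract}

\section{Introduction}

In anomaly detection and related tasks, the data form a graph with a few small clusters and a much larger background.
The background may contribute many slowly varying eigenvectors, and these mix with the eigenvectors of the clusters even when the two parts are only weakly connected.
Cheng and Mishne~\cite{CM} therefore proposed to score a node $x$ by $S(x)=\sum_{k\in I}\psi_k(x)^2$, where the $\psi_k$ are eigenvectors of the random-walk Laplacian and $|I|$ may far exceed the number of clusters.
Their main result \cite[Theorem 3.1]{CM} gives conditions under which one threshold on $S$ classifies every node correctly.

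It is easy to check that $S$ separates the two parts once the edges between them are deleted.
The difficulty is to show that restoring these edges changes $S$, at every node, by only a small fraction of its largest value.
In \cite{CM} the edges are restored gradually.
The proof uses differentiable eigenvalue branches, a Hadamard variation formula, a contour integral of the resolvent, estimates for three terms of the resulting equation for $\partial_tS$, and Gronwall's inequality.

In this paper we compare the first and last graphs directly.
The number $\sqrt{S(x)}$ is the length of part of a row of the eigenvector matrix, so it is enough to control the matrix that changes one eigenbasis into the other.
A single inequality, \eqref{eq:key} below, controls both the off-diagonal block of this matrix and the movement of the eigenvalues.
Nothing is differentiated or integrated, and no perturbation bound is quoted.
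Besides elementary norm inequalities, we use only the spectral theorem for symmetric matrices and the continuity of eigenvalues.

After a review of related work, Section~\ref{sec:setting} fixes the setting and explains the idea on an example.
Section~\ref{sec:theory} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:comments} contains closing remarks.

\medskip\noindent
{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm.
The submatrix of $A$ with rows in $X$ and columns in $Y$ is $A[X,Y]$.

\subsection{Related works}

The model, the theorem and the calculation for the disconnected graph (Proposition~\ref{prop:initial}) are due to Cheng and Mishne~\cite{CM}, whose proof is the only earlier one we know of.
We also keep their idea of bounding the change in $S$ in terms of the maximum of $S$ itself.
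Our contribution is the direct stability argument, Proposition~\ref{prop:stable}.

Expanding the residual of an approximate eigenvector in an exact eigenbasis is a classical device.
It underlies the symmetric case of the Bauer--Fike theorem~\cite{BF} and the Frobenius form of the Davis--Kahan theorem~\cite{DK}.
Bhattacharya~\cite[Section 3]{Bh} presents both from this point of view and applies the resulting bounds to a graph perturbation problem.
Inequality~\eqref{eq:key} is the same device with degree weights.
Our splitting of a row into two blocks is the one used by Holodnak, Ipsen and Wentworth~\cite[proof of Theorem 2.2]{HIW} to bound changes in leverage scores by principal angles.

General entrywise and row-wise bounds for eigenspaces were developed by Fan, Wang and Zhong~\cite{FWZ}, Cape, Tang and Priebe~\cite{CTP}, and Damle and Sun~\cite{DS}.
Boedihardjo, Deng and Strohmer~\cite{BDS} proved such a bound for spectral clustering.
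These results compare the embedded points themselves after aligning the two bases.
Here only the lengths of the points matter, and no alignment is needed.

\section{Spectral Embedding Norm}\label{sec:setting}

\subsection{Clusters and background}

Let $W$ be a symmetric matrix of non-negative weights on a set $\cV$ of $n$ nodes.
The set $\cV$ is partitioned into a background $\cB$ and a set $\cC$ of $\delta n$ nodes, where $0<\delta<1$.
In turn, $\cC$ is partitioned into clusters $\cC_1,\dots,\cC_K$ of equal size.
Write $W=W_0+E$, where $E$ holds the weights between $\cB$ and $\cC$ and $W_0$ holds all the others.

Let $d_0(x)=\sum_yW_0(x,y)$ and $e(x)=\sum_yE(x,y)$, and let $D_0$ and $F$ be the diagonal matrices with these entries.
The smallest and largest values of $d_0$ are denoted by $\dmin$ and $\dmax$, and as in \cite{CM} we assume $\dmin>0$.
For $0\le t\le1$, the affinity and degree matrices at time $t$ are
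\[
W_t=W_0+tE,\qquad D_t=D_0+tF .
\]
The connection strength is $C=\sum_{x\in\cB,\,y\in\cC}W(x,y)$.
Since $e$ sums to $C$ on each of $\cB$ and $\cC$,
\begin{equation}\label{eq:cut}
\max_x e(x)\le C,\qquad \sum_x e(x)^2\le 2C^2 .
\end{equation}
In particular $\|E\|,\|F\|\le C$, because both matrices are symmetric and non-negative with row sums $e(x)$.

\subsection{Eigenvectors and embedding norm}

The Markov matrix $D_t^{-1}W_t$ is similar to the symmetric matrix $D_t^{-1/2}W_tD_t^{-1/2}$.
It therefore has eigenvalues $\lambda_k(t)\in[-1,1]$ and a matrix $\Psi_t$ of eigenvectors $\psi_k(t)=\psi_k(\cdot,t)$ such that
\begin{equation}\label{eq:basis}
W_t\psi_k(t)=\lambda_k(t)D_t\psi_k(t),\qquad
Q_t:=D_t^{1/2}\Psi_t\ \text{ is orthogonal},\qquad
\|\Psi_t\|\le \dmin^{-1/2}.
\end{equation}
The last property follows from the second, since all degrees are at least $\dmin$.
We allow any labelling in which each $\lambda_k(t)$ is continuous in $t$.
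This includes both the decreasing order and the differentiable branches used in \cite{CM}.
The eigenvectors need not depend continuously on $t$.

For a set $I\subset\{1,\dots,n\}$ with complement $J$, the {\it spectral embedding norm} and the initial $I$-eigen-gap are
\[
S(x,t)=\sum_{k\in I}\psi_k(x,t)^2=\|\Psi_t[x,I]\|^2,
\qquad
\Delta(0)=\min_{k\in I,\ j\in J}|\lambda_k(0)-\lambda_j(0)| .
\]

\subsection{A toy example}

The following example is only motivation.
Let all initial degrees equal $1$, and let $\cC$ be one cluster of $m$ nodes, represented in $I$ by the eigenvector $\psi=m^{-1/2}\mathbf 1_{\cC}$ alone.
Then $\sqrt{S(\cdot,0)}=m^{-1/2}$ on $\cC$.
A bound that uses only the operator norm of the perturbation allows $\sqrt S$ to move by an amount of order $C/\Delta(0)$, which misses the factor $m^{-1/2}$ that we need.
The residual $(E-F)\psi$ does carry this factor: its entries are $\pm e(x)m^{-1/2}$, so its norm is at most $\sqrt2\,Cm^{-1/2}$.
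The proof applies this observation to all the eigenvectors in $I$ at once.

\section{Theoretical Analysis of Cluster Detection}\label{sec:theory}

\subsection{Assumptions and initial separation}

Write $\nu(X)=\sum_{x\in X}d_0(x)$ for the initial volume of a set $X$.
The first assumption says that the selected eigenvectors of the disconnected graph are close to cluster indicators on $\cC$ and are delocalized on $\cB$.

\begin{assump}\label{A1}
There are constants $0\le\varepsilon_1<1$ and $\varepsilon_2\ge0$ for which the following hold at $t=0$.

(a) Of the eigenvectors indexed by $I$, exactly $K$ are supported on $\cC$, and the other $|I|-K$ are supported on $\cB$.

(b) After an orthogonal transformation among themselves, the $K$ vectors supported on $\cC$ are $\phi_1,\dots,\phi_K$, where
\[
\frac{1-\varepsilon_1}{\nu(\cC_j)}\le\phi_j(x)^2\le\frac{1+\varepsilon_1}{\nu(\cC_j)}\quad(x\in\cC_j),
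\qquad
\phi_j(x)^2\le\frac{\varepsilon_1}{\nu(\cC)}\quad(x\in\cC\setminus\cC_j).
\]

(c) Each of the $|I|-K$ vectors $\psi$ supported on $\cB$ satisfies $\psi(x)^2\le(1+\varepsilon_2)/\nu(\cB)$ for all $x\in\cB$.
\end{assump}

The second assumption says that the clusters are small.

\begin{assump}\label{A2}
The following quantity is positive:
\[
(\#):=\frac{\dmin(1-\varepsilon_1)}{\dmax}-\frac{\delta}{1-\delta}\,\frac{|I|-K}{K}\,(1+\varepsilon_2).
\]
\end{assump}

These are the assumptions of \cite{CM} in the form used by the theorem and its proof there; see Section~\ref{sec:comments}.
To shorten the formulas, put
\[
U=\frac{K(1+2\varepsilon_1)}{n\delta\,\dmin},\qquad \rho=\frac{(\#)}{1+2\varepsilon_1}\in(0,1].
\]

\begin{proposition}[Initial separation \cite{CM}]\label{prop:initial}
Under Assumptions \ref{A1} and \ref{A2}, we have $S(\cdot,0)\le U$ on $\cV$, and
$S(x,0)-S(y,0)\ge\rho U$ for all $x\in\cC$ and $y\in\cB$.
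\end{proposition}

\subsection{Stability of $\sqrt S$ and separation}

The stability estimate needs neither assumption.

\begin{proposition}[Stability of $\sqrt S$]\label{prop:stable}
Suppose that $\Delta(0)\ge2\Delta>0$ and that
\[
\kappa:=\Big(\frac12+\frac2\Delta\Big)\frac{C}{\dmin}\le\frac12 .
\]
Then for every $x\in\cV$,
\[
\Big|\sqrt{S(x,1)}-\sqrt{S(x,0)}\Big|\le\frac{\kappa}{1-\kappa}\,\max_{y\in\cV}\sqrt{S(y,0)} .
\]
\end{proposition}

The two propositions give the theorem of Cheng and Mishne.

\begin{theorem}[Separation at $t=1$]\label{thm:main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\Delta>0$ satisfy

(i) $\Delta(0)\ge2\Delta$,

(ii) $\displaystyle \frac{C}{\dmin}\le\frac\Delta8\,\frac1{1+\frac\Delta4}\,\log\Big(1+\frac12\cdot\frac{(\#)}{1+2\varepsilon_1}\Big)$.

\noindent
Then there is a threshold $\tau$ such that $S(x,1)>\tau$ for all $x\in\cC$ and $S(y,1)<\tau$ for all $y\in\cB$.
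The same conclusion holds with (ii) replaced by the weaker condition $\kappa<\rho/5$.
\end{theorem}

All three statements are proved in Section~\ref{sec:proofs}.

\subsection{Extensions of the analysis}

Two extensions require no change in the argument.

1. {\it Unequal clusters and partial detection}.
The proof of the theorem uses the assumptions only through the conclusion of Proposition~\ref{prop:initial}.
So let $U>0$ be any upper bound for $S(\cdot,0)$, and let $X,Y\subset\cV$ be non-empty sets with $S(x,0)-S(y,0)\ge\rho U$ for all $x\in X$ and $y\in Y$.
If (i) holds and $\kappa<\rho/5$, then $S(\cdot,1)$ separates $X$ from $Y$.
This applies to clusters of different sizes and to the detection of a single cluster.
The corresponding condition in \cite[Section 3.3]{CM} is, in our notation, $2(e^{4\kappa}-1)\le\rho$.

2. {\it Connections spread over many nodes}.
The proof uses $C$ only through \eqref{eq:cut}.
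Hence Proposition~\ref{prop:stable} and Theorem~\ref{thm:main} remain true with $C$ replaced by
\[
C_*=\max\Big\{\max_xe(x),\ \Big(\frac12\sum_xe(x)^2\Big)^{1/2}\Big\}\le C .
\]
If the connecting weight is shared equally by $m$ nodes on each side, then $C_*=C/\sqrt m$, and the admissible total weight grows by a factor of $\sqrt m$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:initial}]
Let $u=K/(n\delta\dmin)$ and $x\in\cC_j$.
An orthogonal transformation preserves sums of squares, so $S(x,0)=\sum_i\phi_i(x)^2$.
Assumption~\ref{A1}(b) and the bounds $\dmin|X|\le\nu(X)\le\dmax|X|$ give
\[
u\,\frac{\dmin(1-\varepsilon_1)}{\dmax}\le S(x,0)\le u(1+\varepsilon_1)+(K-1)\frac{u\varepsilon_1}{K}\le U .
\]
For $y\in\cB$, Assumption~\ref{A1}(c) gives
\[
S(y,0)\le\frac{(|I|-K)(1+\varepsilon_2)}{(1-\delta)n\dmin}
=u\,\frac{\delta}{1-\delta}\,\frac{|I|-K}{K}\,(1+\varepsilon_2).
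\]
Thus $S(x,0)-S(y,0)\ge u\cdot(\#)=\rho U>0$, and in particular $S(y,0)\le U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stable}]
Put $\eta=C/\dmin$, so that $\kappa=\eta/2+2\eta/\Delta$ and $2\eta\le\Delta/2$.
For $s,t\in[0,1]$, define the change of basis and the residuals by
\[
A=\Psi_s^{-1}\Psi_t=\Psi_s^TD_s\Psi_t,\qquad r_k=(E-\lambda_k(t)F)\,\psi_k(t).
\]
The eigenvalue equation at time $t$ says that $(W_s-\lambda_k(t)D_s)\psi_k(t)=(s-t)r_k$.
After multiplication by $\Psi_s^T$, the $j$-th entry of the left side is $(\lambda_j(s)-\lambda_k(t))A_{jk}$.
Hence, by \eqref{eq:basis},
\begin{equation}\label{eq:key}
\sum_{j=1}^n\big(\lambda_j(s)-\lambda_k(t)\big)^2A_{jk}^2\le\frac{\|r_k\|^2}{\dmin}.
\end{equation}

{\it Eigenvalues}.
Take $s=0$.
Since $\Psi_t=\Psi_0A$, the right side of \eqref{eq:key} is at most
$4C^2\|\psi_k(t)\|^2/\dmin\le4\eta^2\sum_jA_{jk}^2$.
The columns of $A$ are non-zero, so each $\lambda_k(t)$ is within $2\eta\le\Delta/2$ of some $\lambda_j(0)$.
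The closed $\Delta/2$-neighborhoods of $\{\lambda_j(0)\}_{j\in I}$ and $\{\lambda_j(0)\}_{j\in J}$ are disjoint, so by continuity $\lambda_k(t)$ stays in the one where it starts.
Therefore
\begin{equation}\label{eq:gap}
|\lambda_j(0)-\lambda_k(1)|\ge\tfrac32\Delta\qquad\text{whenever exactly one of $j,k$ lies in $I$.}
\end{equation}

{\it Eigenvectors}.
Now let $(s,t)$ be either $(0,1)$ or $(1,0)$, and let $M$ be the largest value taken by $\sqrt{S(\cdot,0)}$ or $\sqrt{S(\cdot,1)}$.
We have
\[
r_k(x)=\sum_yE(x,y)\big(\psi_k(y,t)-\lambda_k(t)\psi_k(x,t)\big).
\]
As $|\lambda_k(t)|\le1$, the triangle inequality in $\R^I$ shows that the vector $(r_k(x))_{k\in I}$ has length at most $2Me(x)$.
By \eqref{eq:cut}, then, $\sum_{k\in I}\|r_k\|^2\le8C^2M^2$.
Sum \eqref{eq:key} over $k\in I$, keep the terms with $j\in J$, and use \eqref{eq:gap} to obtain
\[
\|A[J,I]\|_{\mathrm F}\le\frac{\sqrt8\,CM}{\frac32\Delta\sqrt{\dmin}}\le\frac{2CM}{\Delta\sqrt{\dmin}} .
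\]
Also $A=Q_s^TD_s^{1/2}D_t^{-1/2}Q_t$ and $D_0\le D_1\le(1+\eta)D_0$, so
$\|A[I,I]\|\le\|A\|\le\sqrt{1+\eta}\le1+\eta/2$.

Row $x$ of the identity $\Psi_t=\Psi_sA$ gives
\[
\Psi_t[x,I]=\Psi_s[x,I]\,A[I,I]+\Psi_s[x,J]\,A[J,I].
\]
Taking norms, with $\|\Psi_s[x,J]\|\le\dmin^{-1/2}$ from \eqref{eq:basis}, we find
\[
\sqrt{S(x,t)}\le\Big(1+\frac\eta2\Big)\sqrt{S(x,s)}+\frac{2\eta}{\Delta}M\le\sqrt{S(x,s)}+\kappa M .
\]
This holds for both choices of $(s,t)$, so $|\sqrt{S(x,1)}-\sqrt{S(x,0)}|\le\kappa M$ for every $x$.
In particular $M\le\max_y\sqrt{S(y,0)}+\kappa M$, and solving for $M$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition (ii) says exactly that $4\kappa\le\log(1+\rho/2)$, which implies $\kappa\le\rho/8$.
It is therefore enough to assume $\kappa<\rho/5$.
For $x\in\cC$ and $y\in\cB$, Proposition~\ref{prop:initial} gives
\[
\sqrt{S(x,0)}-\sqrt{S(y,0)}=\frac{S(x,0)-S(y,0)}{\sqrt{S(x,0)}+\sqrt{S(y,0)}}\ge\frac\rho2\sqrt U .
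\]
Since $\rho\le1$, we have $\kappa<1/5$ and $\kappa/(1-\kappa)<\rho/4$.
By Proposition~\ref{prop:stable}, each of the two square roots on the left changes by less than $\frac\rho4\sqrt U$ from $t=0$ to $t=1$.
Hence $\min_{\cC}S(\cdot,1)>\max_{\cB}S(\cdot,1)$, and any $\tau$ strictly between these two numbers is a threshold.
\end{proof}

\section{Further Comments}\label{sec:comments}

{\it The original hypotheses}.
The inequality displayed as Assumption 2 in the arXiv version of \cite{CM} has $\varepsilon_1$ and $\varepsilon_2$ interchanged relative to $(\#)>0$.
The theorem there states $(\#)>0$ explicitly and its proof uses it, so we have adopted that form.
Whenever $C>0$, condition (ii) forces $(\#)>0$ in any case.
Similarly, the one-to-one matching of vectors and clusters in Assumption~\ref{A1}(b) is the one used in the proof of \cite[Proposition 1]{CM}.
The original statement refers to ``(A1)-(A3)'', but only two assumptions are formulated there, and no third is needed.

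{\it Why the Frobenius norm suffices}.
Passing to the Frobenius norm often costs a factor of $\sqrt{|I|}$.
That does not happen here, because the sum over $k\in I$ is already part of the definition of $S$.
This norm also lets us use \eqref{eq:gap} entry by entry, so the eigenvalues indexed by $I$ and by $J$ may interlace in any way.

{\it Scope}.
Like the original theorem, the result relies on an initial gap between the eigenvalues in $I$ and the rest, although the experiments in \cite{CM} suggest that the method works more widely.
We have not treated the eigenvalue-weighted variant of $S$, for which \cite[Section 3.3]{CM} sketches a separate extension.

\end{document}
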